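# Sharp bounds on the minimum eigenvalue of fourth-order tensor systems with applications to the BEC problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

A minimizer of a quadratic-plus-quartic energy over an ellipsoid solves a nonlinear eigenvalue problem, but its eigenvalue need not be the smallest one. We study the ratio of these two eigenvalues, both measured from the bottom of the linear spectrum. For every positive definite 4th-order tensor of dimension at least two, we determine the supremum of this ratio over all quadratic parts and all ellipsoids. For the repulsive Gross–Pitaevskii interaction with complex wave functions, the ratio is at most $1+\sqrt3/2$, and the interaction energies of any two ground states differ by a factor of at most $7+4\sqrt3$. Neither constant can be lowered, even for rotating condensates on a disc with smooth radial traps. For a real positive definite tensor, the supremum is at most $1+2\sqrt2/3$ if and only if the quartic form is convex.

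**Key words:** 4th-order tensor, nonlinear eigenvalue problem, ground state, semidefinite relaxation, rotating Bose–Einstein condensate

## 1 Introduction

The ground state of a Bose–Einstein condensate (BEC) minimizes a quartic energy under a mass constraint. Its optimality condition is a nonlinear eigenvalue problem, whose eigenvalue is the chemical potential. In a linear problem the smallest energy and the smallest eigenvalue belong to the same vector. In the quartic problem this can fail, because the interaction enters the two quantities with different weights.

Yang, Zhou and Yang [10] met this issue when applying semidefinite relaxation to 4th-order tensor optimization. They enclosed the minimum eigenvalue between the eigenvalue $\lambda_{sup}$ of the energy minimizer and the optimal value $\lambda_{inf}$ of a second quartic problem. The two bounds were close in their experiments, and they left open how to estimate the difference.

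When the interaction is local and there is no rotation, the ground state does have the minimum eigenvalue. This is proved in [2] for the continuous problem and in [5] for its discretization, where the matrix has nonpositive off-diagonal entries. Rotation destroys this sign structure. Ground states may then be nonunique [9], and excited states with smaller eigenvalue than the ground state have been found numerically [1]; see [3] for the discretized rotating problem. Without sign conditions, the only general estimate we know is the elementary one: every eigenvalue is at least the minimum energy. It bounds the ratio of the two eigenvalues by $2$.

This work asks how the worst case depends on the tensor. *Given a positive definite 4th-order tensor, how large can the ratio be when the quadratic part and the mass matrix are arbitrary?* Eigenvalues are measured from the bottom of the linear spectrum, so that adding a constant to the potential changes nothing. We attach to the tensor a number $\kappa\ge1$, read off from its two-dimensional sections, and prove that the supremum is exactly

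$$
\Gamma(\kappa)=\begin{cases}\dfrac{4}{4-\kappa^2},&1\le\kappa\le 2/\sqrt3,\\[2mm] 1+\sqrt{1-\kappa^{-2}},&\kappa\ge 2/\sqrt3.\end{cases}\tag{1.1}
$$

The same constant is the worst case for the enclosure of [10]. We also obtain the optimal bound on the ratio of the interaction energies of two ground states, about which the elementary estimate says nothing.

For the one-component BEC problem one has $\kappa\le2$ in the complex case and $\kappa\le3$ in the real case. The resulting constants remain optimal when the mass matrix is the identity and the dimension is unrestricted. In that setting, any finite set in the interior of the permitted interval can be made to consist of eigenvalues. The complex constants are also optimal for the rotating Gross–Pitaevskii equation, by a construction with two-ring traps and weak interaction.

The main step is to choose, on each plane, a quadratic semidefinite relaxation of the kind used in [10] that is tight for all data. Lifting a quartic form on a plane so that it becomes affine in one direction is an idea from the computation of entanglement measures [4, 7]. The normal forms we use are also known; see [8] for the real case and [6] for the complex case. We prove the versions we need.

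Section 2 fixes the notation and defines $\kappa$. Section 3 proves the bounds and their optimality. Section 4 treats the BEC problem, Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries on 4th-order Tensors and Eigenvalues

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A 4th-order tensor $\mathcal A$ defines the quartic form

$$Q(x)=\sum_{i,j,k,l=1}^n\mathcal A_{ijkl}\,\bar x_ix_j\bar x_kx_l,\qquad x\in\mathbb F^n .$$

We call $\mathcal A$ *positive definite* if $Q(x)$ is real and positive for all $x\ne0$. The next definition lets us treat function spaces at the same time.

**Definition 2.1.** *Let $\mathcal H$ be a vector space over $\mathbb F$ of dimension at least two. A function $Q:\mathcal H\to\mathbb R$ is an interaction if on each finite-dimensional subspace it is the quartic form of a positive definite tensor.*

Let $b$ and $m$ be Hermitian quadratic forms on $\mathcal H$, with $m$ positive definite. In coordinates, $b(x)=x^*Bx$ and $m(x)=x^*Mx$. Unit vectors and orthogonality always refer to $m$. We consider

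$$(P)\qquad \min\ E(x)=b(x)+\tfrac12Q(x)\quad \text{s.t.}\quad m(x)=1 .$$

**Definition 2.2.** *A ground state is a global minimizer of $(P)$. An eigenvector is a critical point $x$ of $(P)$. Its eigenvalue is the Lagrange multiplier, which equals $b(x)+Q(x)$.*

Uniqueness of a ground state is understood up to a scalar of modulus one. Let $\lambda_{min}$ be the infimum of the eigenvalues, and put

$$\lambda_0=\inf_{m(x)=1}b(x),\qquad \lambda_{inf}=\inf_{m(x)=1}\big(b(x)+Q(x)\big).$$

We assume $\lambda_0>-\infty$. Given a ground state $u$, we write $\lambda_{sup}$ for its eigenvalue, as in [10]. Then

$$\lambda_{sup}-\tfrac12Q(u)=E(u)\le\lambda_{inf}\le\lambda_{min}\le\lambda_{sup},\qquad Q(u)\le\lambda_{sup}-\lambda_0. \tag{2.1}$$

This gives the elementary estimate $\lambda_{sup}-\lambda_0\le2(\lambda_{inf}-\lambda_0)$.

**Definition 2.3.** *Vectors $e,f\in\mathcal H$ form a normal pair with parameter $k$ if $k\ge1$ and, for some $\ell\ge0$,*

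$$Q(y_1e+y_2f)=|y_1|^4+2k|y_1y_2|^2+|y_2|^4+\ell\,(\operatorname{Im}y_1\bar y_2)^2,\qquad y\in\mathbb F^2. \tag{2.2}$$

*The supremum of $k$ over all normal pairs is denoted by $\kappa=\kappa(Q)$.*

A normal pair satisfies $Q(e)=Q(f)=1$ and $Q(e+f)=2+2k$. Hence $\kappa$ is finite in finite dimension.

**Lemma 2.1** (cf. [6, 8]). *Every two-dimensional subspace of $\mathcal H$ has a basis that is a normal pair.*

*Proof.* Choose $e,f$ in the subspace maximizing $|\det(e,f)|$ subject to $Q(e)=Q(f)=1$. Then $Q(e+zf)\ge1$ and $Q(f+ze)\ge1$ for all $z\in\mathbb F$, since otherwise rescaling would increase the determinant. So the terms of first order in $z$ vanish. It follows that $Q(y_1e+y_2f)$ is $|y_1|^4+|y_2|^4$ plus a real quadratic form in the real and imaginary parts of $y_1\bar y_2$. Multiplying $f$ by a scalar of modulus one, we make this form diagonal.

Put $\xi_1=|y_1|^2-|y_2|^2$ and $\xi_2+i\xi_3=2y_1\bar y_2$. Since $|y_1|^4+|y_2|^4=\xi_1^2+\frac12(\xi_2^2+\xi_3^2)$, we obtain

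$$Q=a_1\xi_1^2+a_2\xi_2^2+a_3\xi_3^2,\qquad a_j>0,$$

where the last term is absent if $\mathbb F=\mathbb R$. Unitary (respectively, orthogonal) changes of $y$ induce all rotations of $\xi$. After such a change and a rescaling, we may assume $1=a_1\le a_2\le a_3$. Then (2.2) holds with $k=2a_2-1$, and with $\ell=4(a_3-a_2)$ in the complex case. □

Finally, for $\kappa\ge1$ define

$$\tau=\kappa-\sqrt{\kappa^2-1},\qquad t_*=\min\{\kappa/2,\tau\},\qquad c(\kappa)=\kappa t_*-t_*^2. \tag{2.3}$$

Here $\tau$ is the smaller root of $1+t^2=2\kappa t$, and $\kappa/2\le\tau$ exactly when $\kappa\le2/\sqrt3$. Substitution gives $\Gamma(\kappa)=1/(1-c(\kappa))$. The function $\Gamma$ is strictly increasing, with $\Gamma(1)=4/3$ and limit $2$ at infinity.

## 3 Sharp Bounds on the Minimum Eigenvalue

We begin on a plane. Let $Q$ be given on $\mathbb F^2$ by (2.2), and choose $\rho\ge1$ with $\rho+\rho^{-1}=2k$. For Hermitian $2\times2$ matrices $X$ over $\mathbb F$, set

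$$\Phi(X)=(X_{11}+\rho X_{22})(X_{11}+\rho^{-1}X_{22})+\ell\,(\operatorname{Im}X_{12})^2 .$$

Then $\Phi(yy^*)=Q(y)$, so the following problem is a relaxation of $(P)$:

$$(RP)\qquad\min\ \operatorname{tr}(BX)+\tfrac12\Phi(X)\quad\text{s.t.}\quad\operatorname{tr}(MX)=1,\quad X\succeq0 .$$

**Lemma 3.1.** *For every Hermitian $B$ and every $M\succ0$ of order two, $(RP)$ and $(P)$ have the same optimal value.*

*Proof.* The real symmetric $2\times2$ matrices form a three-dimensional space. Hence there is a real symmetric $Y\ne0$ with $\operatorname{tr}(MY)=0$ and $Y_{11}+\rho Y_{22}=0$. For feasible $X$, the objective is affine on the line $X+\mathbb RY$.

This line meets the compact feasible set in a segment, possibly a single point. Its endpoints are singular, so they have the form $yy^*$ with $y^*My=1$. At one of them the objective is no larger than at $X$. □

The first-order condition for $(RP)$ gives our basic inequality.

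**Theorem 3.1.** *Let $Q$ be an interaction with $\kappa=\kappa(Q)<\infty$, and let $u$ be a ground state. Then every unit vector $v$ satisfies*

$$E(v)-E(u)\ \ge\ \tfrac12\big(Q(u)+Q(v)\big)-\kappa\sqrt{Q(u)Q(v)}. \tag{3.1}$$

*Equivalently, $\lambda_{sup}\le b(v)+\kappa\sqrt{Q(u)Q(v)}$.*

*Proof.* Restrict $(P)$ to a plane containing $u$ and $v$, and use the coordinates of Lemma 2.1. By Lemma 3.1, $uu^*$ is optimal for $(RP)$. So the derivative of the objective at $uu^*$ in the direction $vv^*-uu^*$ is nonnegative. Writing $\Phi(\cdot,\cdot)$ for the symmetric bilinear form of $\Phi$, we get

$$\lambda_{sup}=b(u)+Q(u)\le b(v)+\Phi(uu^*,vv^*). \tag{3.2}$$

Put $p_\pm(y)=|y_1|^2+\rho^{\pm1}|y_2|^2$, $p=\sqrt{p_+p_-}$ and $R(y)=\sqrt\ell\,\operatorname{Im}y_1\bar y_2$. Then $Q=p^2+R^2$. Since $1\le p_+/p_-\le\rho^2$, the number

$$\sigma=\sqrt{\frac{p_+(u)\,p_-(v)}{p_-(u)\,p_+(v)}}$$

lies in $[\rho^{-1},\rho]$. Hence $\frac12(\sigma+\sigma^{-1})\le k$. Using $k\ge1$ and the Cauchy–Schwarz inequality, we obtain

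$$
\begin{aligned}
\Phi(uu^*,vv^*)&=\tfrac12(\sigma+\sigma^{-1})\,p(u)p(v)+R(u)R(v)\\
&\le k\big(p(u)p(v)+|R(u)R(v)|\big)\le\kappa\sqrt{Q(u)Q(v)} .
\end{aligned}
$$

Together with (3.2), this proves the second form of the inequality. The first follows because $E(v)-E(u)=b(v)-\lambda_{sup}+\frac12(Q(u)+Q(v))$. □

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following statements hold:*

*(i) $\lambda_{sup}-c(\kappa)Q(u)\le\lambda_{inf}\le\lambda_{min}\le\lambda_{sup}$;*

*(ii) $\lambda_{sup}-\lambda_0\le\Gamma(\kappa)(\lambda_{inf}-\lambda_0)\le\Gamma(\kappa)(\lambda_{min}-\lambda_0)$;*

*(iii) if $v$ is also a ground state, then $Q(u)\le\big(\kappa+\sqrt{\kappa^2-1}\big)^2Q(v)$.*

*Proof.* Let $v$ be a unit vector and $t=\sqrt{Q(v)/Q(u)}$. From $E(v)\ge E(u)$ and Theorem 3.1,

$$\lambda_{sup}-b(v)-Q(v)\le Q(u)\min\Big\{\frac{1-t^2}{2},\ \kappa t-t^2\Big\}.$$

For $t\ge\tau$, the minimum is at most $(1-\tau^2)/2=\kappa\tau-\tau^2$. So for all $t$ it is at most $\max_{0\le t\le\tau}(\kappa t-t^2)=c(\kappa)$. This proves (i), and (ii) follows from (i) and (2.1).

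If $v$ is a ground state, (3.1) gives $1+t^2\le2\kappa t$. Hence $t\ge\tau$, which is (iii). □

To prove optimality we extend examples from a subspace to the whole space. We regard $E$ as a function on projective space, and call a ground state *nondegenerate* if the Hessian there is positive definite.

**Lemma 3.2.** *Let $\mathcal H$ be finite-dimensional, with $Q$ and $m$ given. Let $b_S$ be a Hermitian form on a subspace $S$ with orthonormal basis $u_0,\dots,u_p$. Suppose that every $u_j$ is an eigenvector of the problem on $S$, and that every ground state on $S$ is nondegenerate and is a multiple of some $u_j$. Then there are Hermitian extensions $b_T$ of $b_S$ to $\mathcal H$ such that:*

*(i) every $u_j$ remains an eigenvector, with the same eigenvalue;*

*(ii) for large $T$, the ground states on $\mathcal H$ are exactly those on $S$;*

*(iii) $\lambda_0(b_T)\to\lambda_0(b_S)$ as $T\to\infty$.*

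*Proof.* The real-linear functional $w\mapsto\frac12DQ(u_j)w$ on $S^\perp$ equals $\operatorname{Re}g_j(w)$ for some $\mathbb F$-linear functional $g_j$. For $x=\sum_jy_ju_j+w$ with $w\in S^\perp$, define

$$b_T(x)=b_S\Big(\sum_jy_ju_j\Big)-\operatorname{Re}\sum_j\bar y_jg_j(w)+T\,m(w).$$

At $u_j$, the derivatives of both $E$ and $m$ vanish in all directions of $S^\perp$. This proves (i).

At a ground state on $S$, the Hessian of $m(w)$ is positive semidefinite. Its kernel is the tangent space of the projective space of $S$, where the Hessian of $E$ is positive definite. So for some $T_0$ the full Hessian of $E$ is positive definite at these finitely many points. They are then the only minimizers in an open neighborhood $\mathcal N$ of them, for $T=T_0$ and hence for all $T\ge T_0$.

On the compact complement of $\mathcal N$, the energy exceeds its minimum on $S$ wherever $w=0$. By compactness, it does so on the whole complement when $T$ is large. This proves (ii).

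Finally, $\lambda_0(b_T)\le\lambda_0(b_S)$, and unit minimizers of $b_T$ satisfy $m(w)=O(1/T)$. This gives (iii). □

The next theorem shows that, apart from boundary cases, (3.1) and $E(v)\ge E(u)$ are the only restrictions.

**Theorem 3.3.** *Let $Q$ be the quartic form of a positive definite tensor on $\mathbb F^n$, $n\ge2$, and let $\kappa=\kappa(Q)$.*

*(i) Let $t>0$ and $\Delta\ge0$ satisfy $\Delta>\frac12(1+t^2)-\kappa t$. Then there exist a Hermitian $B$, a matrix $M\succ0$, a ground state $u$ and an eigenvector $v$ with*

$$Q(u)=1,\qquad Q(v)=t^2,\qquad E(v)-E(u)=\Delta .$$

*(ii) Taking suprema over all Hermitian $B$, all $M\succ0$ and all ground states,*

$$\sup\frac{\lambda_{sup}-\lambda_0}{\lambda_{min}-\lambda_0}=\sup\frac{\lambda_{sup}-\lambda_0}{\lambda_{inf}-\lambda_0}=\Gamma(\kappa).$$

*The suprema do not change if the ground state is required to be unique.*

*(iii) The constants in Theorem 3.2(i) and (iii) are also optimal for this tensor.*

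*Proof.* (i) Choose a normal pair $e,f$ whose parameter $k$ is so close to $\kappa$ that $h=kt-\frac12(1+t^2)$ satisfies $\Delta+h>0$. Put $u=e$ and $v=\sqrt t\,f$, and choose $M$ so that $u,v$ are orthonormal. On their span $S$, define

$$b_S(y_1u+y_2v)=\big(\Delta+\tfrac12(1-t^2)\big)|y_2|^2 .$$

By (2.2), $u$ and $v$ are eigenvectors on $S$, with eigenvalues $1$ and $\mu=\Delta+\frac12(1+t^2)$. Their energies are $\frac12$ and $\frac12+\Delta$. For a unit vector of $S$ with $s=|y_2|^2$, dropping the term containing $\ell$ gives

$$E-\tfrac12\ \ge\ s\big[(\Delta+h)(1-s)+\Delta s\big].$$

So the only ground state on $S$ is $u$ if $\Delta>0$, and the ground states are $u$ and $v$ if $\Delta=0$. The same inequality shows that they are nondegenerate. Now apply Lemma 3.2.

(ii) Take $t=t_*<1$, and let $\Delta$ decrease to $\frac12(1+t_*^2)-\kappa t_*$, which is nonnegative because $t_*\le\tau$. The ground state is unique, $\lambda_{sup}=1$, and $\mu\to1-c(\kappa)$. Since $\lambda_0(b_S)=0$, Lemma 3.2 makes $\lambda_0$ arbitrarily close to $0$. So the first supremum is at least $\Gamma(\kappa)$. Theorem 3.2(ii) gives the remaining inequalities.

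(iii) In the examples just constructed, $(\lambda_{sup}-\mu)/Q(u)\to c(\kappa)$. For the bound on two ground states, take $\Delta=0$ and let $t$ decrease to $\tau$ if $\kappa>1$. If $\kappa=1$, that constant is $1$ and there is nothing to prove. □

Thus the worst case is never below $4/3$. For real tensors it also detects convexity.

**Corollary 3.1.** *Let $Q$ be a positive definite quartic form on $\mathbb R^n$, $n\ge2$. The supremum in Theorem 3.3(ii) equals $4/3$ if and only if $Q$ is the square of a quadratic form. It is at most $1+2\sqrt2/3$ if and only if $Q$ is convex.*

*Proof.* For $k\ge1$, the form $y_1^4+2ky_1^2y_2^2+y_2^4$ is a square exactly when $k=1$. So $\kappa=1$ if and only if $\sqrt Q$ is quadratic on every plane. By the parallelogram law, this means that $\sqrt Q$ is quadratic.

The Hessian of the same binary form has nonnegative diagonal entries and determinant

$$48\big[k(y_1^2-y_2^2)^2+(3-k)(1+k)y_1^2y_2^2\big].$$

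Hence the form is convex exactly when $k\le3$, as is well known [8]. A function is convex if and only if it is convex on every two-dimensional subspace. By Lemma 2.1, $Q$ is therefore convex if and only if $\kappa\le3$. Finally, $\Gamma(3)=1+2\sqrt2/3$. □

**Remark 3.1.** The corollary separates the two notions of positive semidefiniteness in [10]. The cone $PSD_{4,n}$ requires $\langle X,\mathcal AX\rangle\ge0$ for all symmetric $X$, while $PSD^+_{4,n}$ requires it only for $X\succeq0$. Consider real, completely symmetric, positive definite tensors. If $\mathcal A\in PSD_{4,n}$, then taking $X=xy^T+yx^T$ shows that $Q$ is convex, so the ratio is at most $1+2\sqrt2/3$. On the other hand, the symmetric tensor of $x_1^4+2kx_1^2x_2^2+x_2^4$ lies in $PSD^+_{4,2}$ for every $k\ge1$. So no constant below $2$ is valid on that cone.

## 4 The Discretized and the Rotating BEC Problem

We first compute $\kappa$ for local interactions. Let $Z=\{1,-1\}$ if $\mathbb F=\mathbb R$, and let $Z$ be the set of cube roots of unity if $\mathbb F=\mathbb C$. For the quartic form $Q_0$ of a positive definite tensor on $\mathbb F^d$, $d\ge1$, define $W$ by

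$$\frac1{|Z|}\sum_{\zeta\in Z}Q_0(x+\zeta y)=Q_0(x)+Q_0(y)+2W(x,y).$$

Expanding the left side shows that $W(\alpha x,\alpha'y)=|\alpha\alpha'|^2W(x,y)$ for scalars $\alpha,\alpha'$.

**Proposition 4.1.** *Let $Q(x)=\sum_{i=1}^NQ_0(x_i)$ on $(\mathbb F^d)^N$, with $N\ge|Z|$. Then*

$$\kappa(Q)=\bar\kappa:=\max\{W(x,y):Q_0(x)=Q_0(y)=1\}.$$

*The inequality $\kappa(Q)\le\bar\kappa$ holds whenever $Q(x)=\int Q_0(x)\,d\nu$ on a subspace of $L^4(\nu;\mathbb F^d)$, for any measure $\nu$.*

*Proof.* For a normal pair, (2.2) gives $Q(e+\zeta f)\ge2+2k$ for all $\zeta\in Z$. Averaging and using the Cauchy–Schwarz inequality,

$$k\le\int W(e,f)\,d\nu\le\bar\kappa\int\sqrt{Q_0(e)Q_0(f)}\,d\nu\le\bar\kappa .$$

Conversely, let $x,y$ attain $\bar\kappa$, and label $|Z|$ of the sites by $Z$. Put $e_\zeta=|Z|^{-1/4}x$ and $f_\zeta=|Z|^{-1/4}\zeta y$, with zeros at the other sites. Then (2.2) holds with $k=\bar\kappa$ and $\ell=0$. □

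For $d=1$ and $Q_0(x)=\beta|x|^4$, we have $W=2\beta|xy|^2$ over $\mathbb C$ and $W=3\beta x^2y^2$ over $\mathbb R$. So $\bar\kappa$ is $2$ or $3$, and Theorem 3.2 gives the following result.

**Theorem 4.1.** *Let $Q(x)=\beta\int|x|^4d\nu$ with $\beta>0$, and let $u,v$ be ground states of $(P)$. If $\mathbb F=\mathbb C$, then*

$$
\lambda_{sup}-\lambda_{inf}\le(2\sqrt3-3)\,Q(u),\qquad
\lambda_{sup}-\lambda_0\le\Big(1+\frac{\sqrt3}2\Big)(\lambda_{inf}-\lambda_0),\qquad
Q(u)\le(7+4\sqrt3)\,Q(v).
$$

*If $\mathbb F=\mathbb R$, the same inequalities hold with the constants $6\sqrt2-8$, $1+2\sqrt2/3$ and $17+12\sqrt2$.*

Theorem 3.3 varied the mass matrix. We now fix it to be the identity, as in a finite difference discretization:

$$Bx+\beta\operatorname{diag}(|x_1|^2,\dots,|x_n|^2)\,x=\mu x,\qquad\|x\|_2=1. \tag{4.1}$$

Put $\mu_*=4-2\sqrt3$ over $\mathbb C$ and $\mu_*=9-6\sqrt2$ over $\mathbb R$. If $B\succeq0$ and $\lambda_{sup}=1$, then by Theorem 4.1 no eigenvalue of (4.1) is below $\mu_*$.

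**Theorem 4.2.** *Let $\mu_1,\dots,\mu_p\in(\mu_*,1)$. There exist $n$, $\beta>0$ and $B\succeq0$ such that (4.1) has a unique ground state, its eigenvalue is $1$, and all the $\mu_j$ are eigenvalues.*

*Proof.* Let $\kappa=2$ or $3$ according to the field, so that $\mu_*=(1+\tau^2)/2$. Choose $t<1$ slightly larger than $\tau$ and a large integer $N$. Then $\theta=t^2+(1-t)^2/N<1$ satisfies

$$1+\theta<2\kappa t,\qquad 1+\theta<2\min_j\mu_j .$$

In $\mathbb R^{N+1}$, let $w_0=(1,0,\dots,0)$ and

$$w_1=\dots=w_p=\big(\sqrt t,\sqrt{(1-t)/N},\dots,\sqrt{(1-t)/N}\big).$$

Index the coordinates of $\mathbb F^n$ by pairs $(\zeta,i)$, where $\zeta=(\zeta_0,\dots,\zeta_p)\in Z^{p+1}$ and $0\le i\le N$. Put $\beta=|Z|^{p+1}$ and $u_j(\zeta,i)=\beta^{-1/2}\zeta_jw_j(i)$. The vectors $u_j$ are orthonormal.

For a unit vector $x=\sum_jy_ju_j$, write $s_j=|y_j|^2$ and $s=1-s_0$. Averaging over $\zeta$ gives

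$$
\begin{aligned}
Q(x)&=s_0^2+2\kappa t\,s_0s+\theta\Big(\sum_{j\ge1}s_j^2+2\kappa\sum_{1\le i<j}s_is_j\Big)\\
&\ge(1-s)^2+(1+\theta)s(1-s)+\theta s^2=1-(1-\theta)s .
\end{aligned}
$$

On the span $S$ of the $u_j$, define $b_S(x)=\sum_{j\ge1}(\mu_j-\theta)s_j$, so that $\lambda_0(b_S)=0$. The energy on $S$ is a polynomial in the $s_j$. Hence $u_0,\dots,u_p$ are eigenvectors on $S$, with eigenvalues $1,\mu_1,\dots,\mu_p$. Moreover,

$$E(x)-E(u_0)\ge\sum_{j\ge1}\Big(\mu_j-\frac{1+\theta}2\Big)s_j ,$$

so $u_0$ is the unique ground state on $S$ and is nondegenerate. Lemma 3.2 now gives the assertion with $B\succeq-\varepsilon I$ in place of $B\succeq0$, for any $\varepsilon>0$.

To finish, apply this to the numbers $(\mu_j-\varepsilon)/(1-\varepsilon)$, which lie in $(\mu_*,1)$ for small $\varepsilon$. Then replace $B$ by $(1-\varepsilon)B+\varepsilon I$ and $\beta$ by $(1-\varepsilon)\beta$. □

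Next we show that the complex constants are approached by the differential equation itself. Let $\mathbb D$ be the unit disc, with polar coordinates $(r,\vartheta)$, and let $L_z=-i\partial_\vartheta$. The rotating Gross–Pitaevskii equation is

$$-\nabla^2u+Vu-\Omega L_zu+\beta|u|^2u=\mu u,\qquad u\in H_0^1(\mathbb D;\mathbb C),\qquad\int_{\mathbb D}|u|^2=1. \tag{4.2}$$

Let $b_\Omega$ be the quadratic form of its linear part, with $V$ bounded. Since $|\langle u,L_zu\rangle|\le\|u\|_2\|\nabla u\|_2$, unit vectors of bounded energy are bounded in $H^1_0$. Ground states therefore exist by Rellich's theorem. We call the space of functions $f(r)e^{ij\vartheta}$ the $j$-th sector.

**Lemma 4.1.** *Let $0<t<1$ and $\eta>0$. There exist a smooth radial $V$ and $\Omega_0>0$ such that the lowest eigenspace of $b_{\Omega_0}$ is spanned by unit vectors $\varphi_0,\varphi_1$ in sectors $0$ and $1$, and the numbers*

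$$q_0=\int|\varphi_0|^4,\qquad q_{01}=\int|\varphi_0\varphi_1|^2,\qquad q_1=\int|\varphi_1|^4$$

*satisfy $|q_{01}/q_0-t|<\eta$ and $|q_1/q_0-t^2|<\eta$.*

*Proof.* For $0<\delta<1/10$, consider the rings

$$A=\{3/5<r<3/5+\delta\},\qquad A'=\{4/5<r<9/10\}.$$

Let $\alpha_j$ and $\alpha_j'$ be the lowest eigenvalues of the Dirichlet Laplacian in sector $j$ on $A$ and $A'$. Let $g_j$ and $g_j'$ be the corresponding positive normalized radial profiles. The forms in sectors $1$ and $0$ differ by the potential $r^{-2}$, so

$$\alpha_1'-\alpha_0'\le\frac{25}{16}<\frac{100}{49}\le\alpha_1-\alpha_0\le\frac{25}9 . \tag{4.3}$$

Take smooth radial functions $\chi\ge0$ and $\psi$ on $\overline{\mathbb D}$. We require that $\chi$ vanish exactly on the closures of the two rings, and that $\psi=1$ on $A$ and $\psi=0$ on $A'$. Put $V=T\chi+a\psi$. Let $\varepsilon_j$ be the lowest eigenvalue of $-\nabla^2+V$ in sector $j$. It is simple within the sector, and its nonnegative normalized profile $f_j$ depends continuously on $a$.

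Let $T\to\infty$ and $a\to\bar a$. Test functions supported in one ring give

$$\limsup\varepsilon_j\le\min\{\alpha_j+\bar a,\ \alpha_j'\}.$$

So the eigenfunctions are bounded in $H_0^1$, and $\int\chi f_j^2\to0$. Along subsequences they converge weakly in $H^1_0$ and strongly in $L^4$ to unit vectors in $H_0^1(A)\oplus H_0^1(A')$. By lower semicontinuity, $\varepsilon_j$ tends to the displayed minimum, and each limit is a lowest eigenfunction in sector $j$ of the problem on the two rings.

Put $a_*=\alpha_1'-\alpha_1$. As $T\to\infty$, the mass $\int_Af_1^2$ tends to $1$ for fixed $a<a_*$ and to $0$ for fixed $a>a_*$. By the intermediate value theorem, we can choose $a=a_T\to a_*$ so that this mass equals $t$. By (4.3), $\alpha_0+a_*<\alpha_0'$. Hence, in $L^4$,

$$f_0\to g_0,\qquad f_1\to\sqrt t\,g_1+\sqrt{1-t}\,g_1'. \tag{4.4}$$

Also $\Omega_0:=\varepsilon_1-\varepsilon_0\to\alpha_1-\alpha_0$, so $0<\Omega_0<3$ for large $T$.

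The lowest eigenvalue of $b_{\Omega_0}$ in sector $j$ is $\varepsilon_j-j\Omega_0$. It equals $\varepsilon_0$ for $j=0,1$ and is larger for $j<0$. It is also larger for $j\ge2$, because $r\le1$ gives

$$\varepsilon_j-\varepsilon_1\ge j^2-1\ge3(j-1)>(j-1)\Omega_0 .$$

Thus $\varphi_0=f_0$ and $\varphi_1=f_1e^{i\vartheta}$ span the lowest eigenspace.

It remains to choose $\delta$. With $r=3/5+\delta y$, the function $\sqrt{2\pi r\delta}\,g_j(r)$ is the normalized positive Dirichlet eigenfunction of

$$-\frac{d^2}{dy^2}+\delta^2\Big(j^2-\frac14\Big)r^{-2}\qquad\text{on }(0,1).$$

It tends uniformly to $\sqrt2\sin\pi y$ as $\delta\to0$. Therefore $\delta\int g_i^2g_j^2\to5/(4\pi)$ for all $i,j\in\{0,1\}$, while $g_1'$ does not depend on $\delta$. By (4.4), it suffices to take first $\delta$ small and then $T$ large. □

**Theorem 4.3.** *Let $\varepsilon>0$. Each of the following occurs in (4.2) for some smooth radial $V\ge0$ and some $\Omega,\beta>0$:*

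*(i) there is a vortex solution $f(r)e^{i\vartheta}$ with eigenvalue $\mu$ such that every ground state satisfies*

$$\frac{\lambda_{sup}-\lambda_0}{\mu-\lambda_0}>1+\frac{\sqrt3}2-\varepsilon;$$

*(ii) there are two ground states $u,v$ with $\int|u|^4>(7+4\sqrt3-\varepsilon)\int|v|^4$.*

*Proof.* Fix $t\in(2-\sqrt3,1)$, so that $4t>1+t^2$. Apply Lemma 4.1 with $\eta$ so small that $4q_{01}>q_0+q_1$ and $q_1<q_0$. Both assertions are unchanged when a constant is added to $V$. We may therefore assume that the lowest eigenvalue of $b_{\Omega_0}$ is $0$, and restore $V\ge0$ at the end.

Let $S=\operatorname{span}\{\varphi_0,\varphi_1\}$ and $\omega_*=(q_0-q_1)/2$. Set $\Omega=\Omega_0-\beta\omega$ with $\omega\in J=[\omega_*/2,2\omega_*]$. For small $\beta$ we have $0<\Omega<\Omega_0$, and the decomposition into sectors gives $\lambda_0=0$. Also

$$\frac{E(x)}\beta=\frac{b_{\Omega_0}(x)}\beta+\omega\langle x,L_zx\rangle+\frac12\int|x|^4. \tag{4.5}$$

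Write $s(x)=|\langle\varphi_1,x\rangle|^2$. On the unit sphere of $S$, (4.5) equals

$$F_\omega(s)=\frac{q_0}2+(\omega-\omega_*)s+\frac12(4q_{01}-q_0-q_1)\,s(1-s).$$

This function is strictly concave. Its minimizer on $[0,1]$ is $0$ if $\omega>\omega_*$ and $1$ if $\omega<\omega_*$. If $\omega=\omega_*$, the minimizers are the two endpoints.

Consider ground states $x$ as $\beta\to0$ and $\omega\to\bar\omega\in J$. Comparison with $\varphi_0$ gives $E(x)\le\beta q_0/2$. So they are bounded in $H_0^1$, and $b_{\Omega_0}(x)=O(\beta)$. The form $b_{\Omega_0}$ is coercive in $H_0^1$ on $S^\perp$, so a subsequence converges in $H_0^1$ to a unit vector of $S$. Testing with vectors of $S$ bounds $E(x)/\beta$ from above, and dropping the first term of (4.5) bounds it from below. Hence the limit minimizes $F_{\bar\omega}$, and $E(x)/\beta\to\min F_{\bar\omega}$.

(i) Fix $\omega\in J$ with $\omega>\omega_*$. Since $\lambda_{sup}=E+\frac12Q$ at a ground state, $\lambda_{sup}/\beta\to q_0$ uniformly over the ground states.

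A minimizer of $E$ among the unit vectors of sector $1$ solves (4.2), because every term of the equation preserves that sector. The same limit argument, within the sector, gives $\mu/\beta\to\omega+q_1$. So the ratio tends to $q_0/(\omega+q_1)$. As $\omega\to\omega_*$, $\eta\to0$ and $t\to2-\sqrt3$, this approaches

$$\frac{2}{1+(2-\sqrt3)^2}=1+\frac{\sqrt3}2 .$$

(ii) Fix a small $\beta$. Let $J_0$ and $J_1$ be the sets of $\omega\in J$ for which some ground state has $s\le1/2$ and $s\ge1/2$, respectively. These sets cover $J$. They are closed, by weak compactness in $H_0^1$ and lower semicontinuity of $E$. Each contains an endpoint of $J$ when $\beta$ is small. Since $J$ is connected, they intersect.

At a common point there are ground states $u,v$ with $s(u)\le1/2\le s(v)$. As $\beta\to0$, every limit of ground states has $s\in\{0,1\}$. Hence $\int|u|^4\to q_0$ and $\int|v|^4\to q_1$. Finally, $q_0/q_1$ can be made arbitrarily close to $(2-\sqrt3)^{-2}=7+4\sqrt3$. □

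We end this section with the setting of [10]. The relaxation used there for (4.1) minimizes $\operatorname{tr}(BX)+\frac\beta2\sum_iX_{ii}^2$ over $X\succeq0$ with $\operatorname{tr}X=1$. It is tight when $B$ is real with nonpositive off-diagonal entries [10, Section 4].

**Proposition 4.2.** *If this relaxation is tight, then*

$$\lambda_{sup}-\lambda_{inf}\le\frac14\Big(Q(u)-\frac\beta n\Big),\qquad\lambda_{sup}-\lambda_0\le\frac{4n}{3n+1}(\lambda_{inf}-\lambda_0).$$

*Both are equalities for $B=\beta\operatorname{diag}(0,1,\dots,1)$.*

*Proof.* For a unit vector $v$, put $p_i=|u_i|^2$ and $z_i=|v_i|^2$. As in (3.2), tightness gives $\lambda_{sup}\le b(v)+\beta p^Tz$. Therefore

$$\lambda_{sup}-b(v)-Q(v)\le\beta\Big(\tfrac14\|p\|^2-\|z-\tfrac12p\|^2\Big)\le\frac\beta4\Big(\|p\|^2-\frac1n\Big),$$

because the entries of $z-\frac12p$ sum to $\frac12$. The second bound follows from $Q(u)\le\beta$ and (2.1).

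For the stated $B$, the ground state is the first coordinate vector, $\lambda_{sup}=\beta$ and $\lambda_0=0$. Equality holds for $z_i=\frac12(p_i+1/n)$. □

## 5 Examples

The following examples can be checked by hand.

**Example 1.** A tight relaxation does not force $\lambda_{min}=\lambda_{sup}$. In (4.1), take $n=3$, $\beta=54$, $g=\frac13(4,-4,-7)^T$ and $B=gg^T+\operatorname{diag}(0,0,27)$. Let $u=(1,1,0)^T/\sqrt2$. For $X\succeq0$ with $\operatorname{tr}X=1$,

$$\operatorname{tr}(BX)+27\sum_iX_{ii}^2=\frac{27}2+g^TXg+27\sum_i(X_{ii}-u_i^2)^2 .$$

So the relaxation is tight and $u$ is the unique ground state, with eigenvalue $27$. However, $\frac13(2,-2,1)^T$ is an eigenvector with eigenvalue $26$.

**Example 2.** The real constants of Theorem 4.1 are attained in dimension two. Put

$$Q(x)=x_1^4+x_2^4,\qquad m(x)=x_1^2+\sqrt2x_1x_2+x_2^2,\qquad b(x)=(1+\sqrt2)(x_1+x_2)^2 .$$

Then $Q=m\cdot(x_1^2-\sqrt2x_1x_2+x_2^2)$, and $E$ equals $(3+2\sqrt2)/2$ on the whole ellipse $m=1$. So every unit vector is a ground state. Here $\lambda_0=0$, the values of $Q$ fill $[3-2\sqrt2,\,3+2\sqrt2]$, and the eigenvalues fill $[3,\,3+2\sqrt2]$.

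At $u=(1,0)^T$, the Hessian of the Lagrangian $E-\lambda_{sup}m$ is $\operatorname{diag}(4,-2)$. Thus Theorem 3.1 cannot be proved by assuming that this Hessian is positive semidefinite on the whole space.

**Example 3.** A two-component condensate has, after rescaling its components, the local interaction

$$Q_0(x)=|x_1|^4+2\gamma|x_1x_2|^2+|x_2|^4,\qquad x\in\mathbb C^2,\quad\gamma>-1 .$$

On three or more sites,

$$\kappa=\max\Big\{2,\ \gamma,\ \frac2{1+\gamma}\Big\}.$$

To see this, apply Proposition 4.1 with

$$W(x,y)=2|x_1y_1|^2+2|x_2y_2|^2+\gamma|x_1y_2+x_2y_1|^2 .$$

After normalization, the three values are attained by $x=y$, by the pair $(1,0),(0,1)$, and by the pair $(1,1),(1,-1)$.

For the upper bound with $\gamma\le0$, drop the last term of $W$ and use $Q_0(x)\ge(1+\gamma)(|x_1|^4+|x_2|^4)$. For $\gamma\ge0$ we may assume that $x,y$ have nonnegative entries. Then $W$ is a bilinear form in $(x_1^2,x_2^2,x_1x_2)$ and $(y_1^2,y_2^2,y_1y_2)$. If $\gamma\le2$, this form is positive semidefinite, with diagonal value $2Q_0(x)$. If $\gamma\ge2$, it becomes positive semidefinite after exchanging $y_1$ and $y_2$, with diagonal value

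$$\gamma(x_1^4+x_2^4)+(4+2\gamma)x_1^2x_2^2\le\gamma\, Q_0(x).$$

In each case the Cauchy–Schwarz inequality gives the claim.

## 6 Concluding Remarks

For a positive definite 4th-order tensor, the single number $\kappa$ determines how far the minimum eigenvalue can lie below the ground state eigenvalue, when the quadratic part and the mass matrix are arbitrary. It also determines the worst case of the enclosure in [10] and the largest ratio of interaction energies between two ground states. For the one-component BEC problem, the constants remain optimal with the identity mass matrix in unrestricted dimension, and the complex ones are optimal for the rotating equation on a disc.

Our rotating examples use specially designed traps and weak interaction. We have not determined the best constant for a prescribed trap such as the harmonic one. The proof of Theorem 3.1 also relies on the interaction being quartic, and the sharp constants for other powers remain open.
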